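# Consensus among Sampled Clients in Federated Learning: Convergence to the Tukey Median Client

Claude

*Autonomous unpublished manuscript*

## Abstract

The consensus mechanism of FedCOME corrects client gradients on the server so that the update conflicts with no participant. Existing guarantees for such rules either assume full participation or certify only Pareto stationarity. They do not say which model is trained when clients are sampled. In this paper, we answer this question for clients whose risks depend affinely on a finite-dimensional type, as they do under label shift. The global objective is the risk of the mean type. We prove that, with many clients per round, consensus instead trains the model of the *Tukey median* type. This holds for non-convex risks, with bounds that do not involve the model dimension. For strongly convex risks, we also determine the whole limiting trajectory. With $M$ clients per round, a run started at the optimum of a boundary type reaches Tukey depth $1-T^{-1/M}$ after $T$ rounds, until it arrives at the median. The path is deterministic, and it is the same for FedCOME, MGDA and GEM-style projection. Finally, we show that a consensus rule of a different kind, built from products of gradients, does optimize the global objective.

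## 1 Introduction

Federated learning (FL) trains one model for many clients that keep their data private. When the data are heterogeneous, the average gradient can raise the risk of some clients. To prevent this, Zheng, Ye, Li and Gao [20] proposed FedCOME. Its server replaces each received gradient by the nearest vector that conflicts with none of the received gradients, and then averages. Their analysis assumes full participation. For partial participation, they report experiments in which unselected clients benefit as well.

Sampling changes the nature of the mechanism. Under full participation, training stops once the clients have no common descent direction. Under sampling, the clients who block a step are sometimes absent, so the model keeps moving among the Pareto stationary points. We ask: *where does it go, and how fast?*

We study clients described by a type in $\mathbb R^r$, such as a vector of class proportions. The answer is governed by Tukey depth. A model that fits a type of depth $a$ can move only when all $M$ sampled types lie on one side of that type, which has probability roughly $(1-a)^M$. The model therefore leaves shallow types exponentially sooner than deep ones. Meanwhile, the risk of a deepest type almost never increases, and it serves as a potential. Our contributions are as follows:

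- For smooth non-convex risks, we prove that consensus finds approximately stationary points of the risk of a Tukey median type. For a bounded type density, the depth reached is within $O(r\log M/M)$ of the maximum (Theorem 2 and Corollary 1).
- For strongly convex risks, we identify the limit of the iterate at every time scale. It follows a unique path through the depth regions, whichever projection rule is used (Theorem 3).
- For a finite population and a fixed $M$, we prove almost sure convergence to an explicit depth region (Theorem 4).
- We give a consensus rule that descends the global objective in expectation. In one dimension it is, up to a constant factor, the only consensus rule without bias at stationary points (Proposition 1).

## 2 Related Work

### 2.1 Non-conflicting Aggregation

FedCOME builds on the gradient projection of GEM [13]. Quinton and Rey [16] study the same aggregator under the name UPGrad. They prove convergence to the Pareto front for convex objectives, assuming bounded aggregation weights and access to all objectives. They also propose sampling the objectives. Hu, Ho and Yu [10] analyze the class of projection rules used below and obtain the optimal rate to Pareto stationarity, again with all objectives present. Inequality (5) below rests on an alignment condition of their kind.

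For stochastic multi-gradient methods, the bias of the direction is well known [12]. Rates to Pareto stationarity are available [2], including for a method that samples objectives [19]. Gwardys et al. [6] observe that UPGrad behaves differently under full and partial participation. In our setting, Pareto stationarity says only that the model fits *some* type. To our knowledge, no earlier result determines which type sampled consensus selects.

### 2.2 Statistical Depth

Halfspace depth is due to Tukey [18]; see [4] for its basic properties. It is known that the convex hull of a random sample contains deep points with high probability; see Hayakawa, Lyons and Oberhauser [8]. Estimate (6) is a simple bound of this kind. Our limiting path is a Bregman version of Moreau's sweeping process [14], and Lemma 3 adapts the standard arguments for that process.

### 2.3 Social Choice

Preferences that are affine in a voter's type were studied by Grandmont [5] and by Caplin and Nalebuff [1]. We use their observation that a change supported by a group is supported by every type in its convex hull. The closest precedent for our limit is due to Kramer [11]. He showed that, for Euclidean preferences, a sequence of vote-maximizing proposals approaches the minmax set. The consensus mechanism neither counts votes nor sees the population, and the bias toward large coalitions comes from sampling alone.

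## 3 Preliminaries

Client types have a distribution $\nu$ on a compact convex set $\mathcal C\subset\mathbb R^r$, scaled to have diameter at most $1$. The risk of type $c$ is
$$F_c(\theta)=f(\theta)+c\cdot h(\theta),\qquad \theta\in\mathbb R^d,\tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ and $h:\mathbb R^d\to\mathbb R^r$ are continuously differentiable. This form holds, for any model and loss, when each client's distribution is a mixture of $r+1$ common distributions. The global objective is $F=\int F_c\,d\nu(c)=F_{\bar c}$, where $\bar c$ is the mean type.

The *Tukey depth* and the *depth regions* are
$$D(z)=\inf_{\|u\|=1}\nu\{c:u\cdot(c-z)\ge0\},\qquad R_a=\{z\in\mathcal C:D(z)\ge a\}.$$
The regions are compact and convex, and $D=0$ outside $\mathcal C$. The maximal depth $D^*$ is attained and is at least $1/(r+1)$ [17]. The points of $R^*=R_{D^*}$ are the *Tukey medians*. We fix one of them, $c^*$.

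Let $\omega(w)$ be the supremum of the masses of closed slabs of width $w$. Then $|D(z)-D(z')|\le\omega(\|z-z'\|)$. We call $\nu$ *diffuse* if every hyperplane has mass zero. In that case $\omega(w)\to0$ as $w\to0$ by compactness, $D$ is continuous, and $D^*\le1/2$. We write $\mathbb B(z,\rho)$ for a closed ball.

As in Theorem 1 of [20], each participant returns one exact gradient per round. Except in Section 4.3, the $M$ participants of each round are drawn independently from $\nu$.

## 4 Methodology

In this section, we describe the rules that we cover and state our results.

### 4.1 Consensus Mechanism

Let $g_1,\dots,g_M$ be the participants' gradients at $\theta^t$, and let $H_t$ be the convex hull of their types. By (1),
$$\operatorname{conv}\{g_i\}=\{\nabla F_x(\theta^t):x\in H_t\}.$$
Let $P$ be the Euclidean projection onto the consensus cone $K=\{v:v\cdot g_i\ge0\text{ for all }i\}$. For every $y$ and every $v\in K$,
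$$y\cdot Py=\|Py\|^2,\qquad v\cdot Py\ge v\cdot y.\tag{2}$$

**Definition 1 (Projection rule).** A projection rule chooses, in any measurable way, finitely many points $y_j\in\operatorname{conv}\{g_i\}$ and probability weights $w_j$. It then sets
$$\theta^{t+1}=\theta^t-\eta A_t,\qquad A_t=\sum_jw_jPy_j.$$
We write $Q_t=\sum_jw_j\|Py_j\|^2$, so that $\|A_t\|^2\le Q_t$.

FedCOME takes $y_j=g_j$ and $w_j=1/M$. GEM-style projection takes the single point $\frac1M\sum_ig_i$. MGDA [3] takes the point of minimum norm, which already lies in $K$.

### 4.2 Theoretical Analysis

Theorems 1–4 hold for every projection rule under the following two assumptions.

**Assumption 1 (Smoothness).** For every $c\in\mathcal C$, the risk $F_c$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded and visible heterogeneity).** There are $0<s\le\zeta$ such that, for all $\theta$ and all $c,c'\in\mathbb R^r$,
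$$s\|c-c'\|\le\|\nabla F_c(\theta)-\nabla F_{c'}(\theta)\|\le\zeta\|c-c'\|.$$

The upper bound is the usual bounded dissimilarity condition. Section 5.1 verifies the lower bound for softmax networks under label shift.

**Definition 2 (Fitted type).** The fitted type $\hat c(\theta)$ is the minimizer of $\|\nabla F_c(\theta)\|$ over $c\in\mathbb R^r$. The minimum value is the residual $\operatorname{res}(\theta)$.

This least squares problem has a unique solution, and
$$\|\nabla F_z(\theta)\|^2=\operatorname{res}(\theta)^2+\|\nabla F_z(\theta)-\nabla F_{\hat c(\theta)}(\theta)\|^2.\tag{3}$$

We use a constant learning rate $\eta\le1/(2L)$ and put
$$\rho=2L\eta,\quad \bar\omega=\omega(2\rho),\quad \Gamma=(3/\rho)^r,\quad \alpha_T=1-T^{-1/M},\quad a_T=\min\{\alpha_T,D^*\}.$$
The participants of a round miss a set of mass $a$ with probability $q(a)=(1-a)_+^M$. We set $q(a)=1$ for $a<0$. Then
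$$q(\alpha_T)=1/T,\qquad q(a+x)\le e^{-Mx}q(a)\quad(a,x\ge0).\tag{4}$$

We first show that deep types are protected, whether or not they are selected.

**Theorem 1.** *Let $x>0$. With probability at least $1-\Gamma e^{-Mx}$, we have $F_z(\theta^{t+1})\le F_z(\theta^t)$ for all $t<T$ and all $z$ with $D(z)\ge\alpha_T+\bar\omega+x$.*

*Proof.* We first claim that
$$\mathbb B(z,\rho)\subset H_t\quad\Longrightarrow\quad F_z(\theta^{t+1})\le F_z(\theta^t)-\tfrac{\eta\rho}4Q_t.\tag{5}$$
Write $y_j=\nabla F_c(\theta^t)$ with $c\in H_t$. The affine function $\ell(c')=\nabla F_{c'}(\theta^t)\cdot Py_j$ is nonnegative on $H_t$, and $\ell(c)=\|Py_j\|^2$ by (2). The point $c''=z+\rho(z-c)$ lies in $H_t$, and $z=(c''+\rho c)/(1+\rho)$. Hence $\ell(z)\ge\frac\rho2\|Py_j\|^2$. Averaging over $j$ gives $\nabla F_z(\theta^t)\cdot A_t\ge\frac\rho2Q_t$. The second-order term in the descent inequality is at most $\frac L2\eta^2Q_t=\frac{\eta\rho}4Q_t$. This proves (5).

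Next we claim that, for $a>0$,
$$\Pr\big[\mathbb B(z,\rho)\not\subset H_t\text{ for some }z\in R_{a+\bar\omega}\big]\le\Gamma q(a).\tag{6}$$
We may assume that the region is nonempty. Take a $\rho$-net of the unit sphere with at most $\Gamma$ points. For each $u$ in the net, let $z_u$ maximize $u\cdot z$ over $R_{a+\bar\omega}$. The set $\{c:u\cdot(c-z_u)>2\rho\}$ has mass at least $a$. With probability at least $1-\Gamma q(a)$, each of these sets contains a sampled type.

On this event, take $z\in R_{a+\bar\omega}$ and a unit vector $v$. Choose $u$ in the net within distance $\rho$ of $v$, and the corresponding sampled type $c$. Then $v\cdot(c-z)\ge u\cdot(c-z)-\rho\ge\rho$. Since $v$ is arbitrary, $\mathbb B(z,\rho)\subset H_t$, which proves (6).

Finally, apply (6) with $a=\alpha_T+x$ in each round. By (4), the total failure probability is at most $T\Gamma q(a)\le\Gamma e^{-Mx}$. Now (5) gives the result. ∎

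The next theorem shows that the model comes to fit a type of nearly the protected depth. Let $\Delta=F_{c^*}(\theta^0)-\inf F_{c^*}$ and $W=(8L\Delta+2\zeta^2)\Gamma\rho^{-4}$.

**Theorem 2.** *Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. For every $x>0$,*
$$\mathbb E\operatorname{res}(\theta^\tau)^2\le\mathbb EQ_\tau\le We^{-M(a_T-\bar\omega)},$$
$$\Pr\big[D(\hat c(\theta^\tau))<a_T-2\bar\omega-x\big]\le Ws^{-2}e^{-Mx}.$$

For limit statements, we fix the problem and $\theta^0$, and let
$$M\to\infty,\qquad\eta\to0,\qquad\log(1/\eta)=o(M).\tag{7}$$
The choice $\eta=1/(2LM)$ is an example.

**Corollary 1.** *Let $\nu$ be diffuse and $T\ge(1-D^*)^{-M}$. Under (7),*
$$\mathbb E\min_{z\in R^*}\|\nabla F_z(\theta^\tau)\|^2\to0,\qquad \liminf\mathbb E\|\nabla F(\theta^\tau)\|\ge s\operatorname{dist}(\bar c,R^*).$$
*If $\nu$ has a bounded density and $\eta=1/(2LM)$, then*
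$$\mathbb E\big[D^*-D(\hat c(\theta^\tau))\big]\le\frac{(r+4)\log M+O(1)}M.$$

With more regularity, we can follow the last iterate at all time scales.

**Assumption 3 (Regular case).** The maps $f$ and $h$ are $C^3$. For each $c\in\mathcal C$, the risk $F_c$ is $\lambda$-strongly convex, with minimizer $\theta^*(c)$. The distribution $\nu$ is diffuse, has support $\mathcal C$, and has a single Tukey median.

**Theorem 3.** *Suppose that Assumption 3 also holds, and let $c_0\in\mathcal C$.*

*(a) There is exactly one map $\gamma:[0,D^*]\to\mathcal C$ with the following properties:*

- *$\gamma(0)=c_0$, and $\gamma(a)\in R_a$ for all $a$;*
- *for each $z\in\mathcal C$, the function $a\mapsto F_z(\theta^*(\gamma(a)))$ is non-increasing on $[0,D(z)]$.*

*This map is continuous, and $D(\gamma(a))=\max\{a,D(c_0)\}$.*

*(b) If $\theta^0=\theta^*(c_0)$, then under (7), for every $\varepsilon>0$,*
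$$\sup_{T\ge1}\Pr\Big[\big\|\theta^T-\theta^*\big(\gamma(\min\{1-T^{-1/M},D^*\})\big)\big\|>\varepsilon\Big]\to0.$$

*(c) For any fixed $\theta^0$, under (7), $\theta^T\to\theta^*(c^*)$ in probability, uniformly over $T\ge(1-D^*)^{-M}$.*

The path $\gamma$ does not depend on the projection rule. Part (b) also shows that the depth $a_T$ in Theorem 2 is sharp on every regular instance. From a shallower optimum, reaching depth $a$ takes $(1-a)^{-M+o(M)}$ rounds. Theorem 2, Corollary 1 and Theorem 3 are proved in the appendix.

### 4.3 Client Sampling

Now let $\nu$ be uniform over $N$ clients, and let each round use a uniformly random subset of $M$ clients. A set of mass $a$ is missed with probability
$$q(a)=\prod_{j=0}^{M-1}\Big(1-\frac{aN}{N-j}\Big)_+.$$
Define $\alpha_T\ge0$ by $q(\alpha_T)=1/T$. Increasing $a$ by $x$ multiplies each factor by at most $(1-x)_+$, so (4) still holds. The proofs of Theorems 1 and 2 use only (4), so both theorems remain valid. Since $q$ vanishes at $(N-M+1)/N$, we also obtain an exact statement for fixed $M$.

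**Theorem 4.** *Let $a=(N-M+1)/N$, and suppose that $R_a$ contains a ball of radius $2L\eta$. Then, almost surely, $\operatorname{res}(\theta^t)\to0$ and $\operatorname{dist}(\hat c(\theta^t),R_a)\to0$.*

*Proof.* Let $H_S$ be the convex hull of the types of an $M$-subset $S$. By separation, $z$ lies outside some $H_S$ exactly when some closed halfspace containing $z$ holds at most $N-M$ clients. Thus $R_a=\bigcap_SH_S$. Therefore (5) applies to the center of the ball in every round, and $\sum_tQ_t$ is bounded by a constant.

Let $\delta_t=\max_S\operatorname{dist}(\hat c(\theta^t),H_S)$. Lemma 1(a) in the appendix gives
$$Q_t\ge\operatorname{res}(\theta^t)^2,\qquad \mathbb EQ_t\ge s^2\,\mathbb E\delta_t^2\Big/\binom NM.$$
Hence $\operatorname{res}(\theta^t)\to0$ and $\delta_t\to0$ almost surely. The sequence $\hat c(\theta^t)$ is then bounded, and its limit points lie in every $H_S$. ∎

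For $M=N$, the region is the convex hull of all types. It shrinks as $M$ decreases, and at $M=N(1-D^*)+1$ it is the set of Tukey medians.

The selection strategy of [20] picks some clients by gradient similarity and the rest at random. Theorem 1 applies to it with $M$ equal to the number of random picks, because a set of mass $a$ is still missed with probability at most $q(a)$. Our other theorems need fully random selection.

### 4.4 Discussion

The consensus constraint alone does not force the median. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and define
$$A^\times(g_1,\dots,g_M)=\mathbb E_u\Big[u\prod_{i=1}^M(u\cdot g_i)_+\Big].$$
The product is the Nash product of the gains. Nash-MTL [15] maximizes it to choose a direction, whereas here it also sets the step length.

**Proposition 1.** *(a) We have $A^\times\cdot g_i\ge0$ for all $i$. If the $g_i$ are i.i.d. with mean $\bar g$, then*
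$$\bar g\cdot\mathbb EA^\times\ge\tfrac12\,\mathbb E_u|u\cdot\bar g|^{M+1}.$$

*(b) Let $d=1$, and let $A$ be a symmetric function on $(\mathbb R\setminus\{0\})^M$ with $g_iA\ge0$ for all $i$. Suppose that $\mathbb EA=0$ whenever the $g_i$ are i.i.d. from a finitely supported law with mean zero. Then $A$ is a constant multiple of $A^\times$.*

*Proof.* (a) The first claim holds for each $u$ separately. Let $m_\pm=\mathbb E(\pm u\cdot g_1)_+$, so that $u\cdot\bar g=m_+-m_-$. Pairing $u$ with $-u$ gives
$$\bar g\cdot\mathbb EA^\times=\tfrac12\,\mathbb E_u\big[(m_+-m_-)(m_+^M-m_-^M)\big].$$
Now use $|m_+^M-m_-^M|\ge|m_+-m_-|^M$.

(b) The function $A$ vanishes when the signs are mixed. Take finitely supported laws on the positive and negative reals, with means $m_+$ and $-m_-$. Mixing them in the ratio $m_-:m_+$ gives mean zero. Hence $\mathbb E_+A/m_+^M=-\mathbb E_-A/m_-^M$, and both sides equal a constant $C$ independent of the laws.

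As in [7], take the positive law to be $\sum_iw_i\delta_{g_i}$ and compare the coefficients of $w_1\cdots w_M$. This gives $A=C\prod_ig_i$ on positive arguments. In the same way, $A=-C\prod_i|g_i|$ on negative arguments. ∎

If client gradients are bounded, part (a) and the descent inequality with $\eta=T^{-1/2}$ give $\mathbb E\|\nabla F(\theta^\tau)\|^{M+1}=O(T^{-1/2})$, with constants depending on $d$ and $M$. Part (b) shows that, in one dimension, an unbiased consensus rule without memory must be homogeneous of degree $M$. FedCOME is homogeneous of degree one.

Our theorems have limits. They assume exact gradients and the affine form (1), so they do not cover minibatch noise or several local steps. The median regime also requires $M$ to be large compared with $r$, and a number of rounds exponential in $M$.

## 5 Examples

We work out two examples analytically and report no experiments.

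### 5.1 Label Shift

Consider $r+1$ classes with input distributions $P_1,\dots,P_{r+1}$ shared by all clients. A client with class proportions $\pi$ has risk $F_\pi=\sum_k\pi_kL_k$, where $L_k$ is the expected cross-entropy on class $k$. This is the model behind the Dirichlet partitions of [9]. Let the network be arbitrary, except that its softmax layer has a trainable bias $b$. Suppose that any two of the $P_k$ are at total variation distance at most $1-\beta$, with $\beta>0$.

Let $S_{kj}$ be the mean predicted probability of class $j$ under $P_k$. Then $\partial L_k/\partial b_j=S_{kj}-\mathbf 1_{k=j}$. By data processing, any two rows of $S$ are at $\ell_1$ distance at most $2(1-\beta)$. The vector $w=\pi-\pi'$ equals $\frac12\|w\|_1$ times a difference of probability vectors, which gives Dobrushin's bound $\|wS\|_1\le(1-\beta)\|w\|_1$. Therefore
$$\|\nabla F_\pi(\theta)-\nabla F_{\pi'}(\theta)\|\ge\frac{\|w(S-I)\|_1}{\sqrt{r+1}}\ge\frac{\beta}{\sqrt{r+1}}\|\pi-\pi'\|.$$
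Thus the lower bound in Assumption 2 holds at every $\theta$.

### 5.2 A Rare Class

Take two overlapping classes and $\ell_2$-regularized logistic regression with a bias and bounded features. Let the share $c\in[0,1]$ of the first class have distribution function $c^{1/10}$, so that the proportions are Dirichlet$(0.1,1)$. Assumptions 1–3 hold.

From $c_0=1$, Theorem 3(a) gives $\gamma(a)=(1-a)^{10}$. By Theorem 3(b), the model after $T$ rounds is asymptotically the optimum for the share
$$\max\{T^{-10/M},\,2^{-10}\}.$$
The first class makes up $1/11\approx9\%$ of the data. In the limit, consensus trains the model as if it made up about $0.1\%$.

## 6 Conclusion

In this paper, we determined which model the consensus mechanism trains when clients with finite-dimensional heterogeneity are sampled at random. As the number of participants grows, the target is the Tukey median type. In the regular case, all projection rules approach it along one deterministic path, on which the depth grows as $1-T^{-1/M}$. The mean can be recovered without giving up consensus by a rule that multiplies gradients. It remains open what is selected under gradient noise, or when the heterogeneity has dimension comparable to $M$.

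## Appendix A: Convergence Analysis

### A.1 Assumptions

Assumptions 1 and 2 are in force throughout. Assumption 3 is used only in Lemmas 2 and 3 and in Theorem 3.

Under Assumption 3, the implicit function theorem shows that $\theta^*(c)$ is $C^2$ on $\mathcal C$. The function $\psi(c)=-\min F_c$ then satisfies
$$\nabla\psi(c)=-h(\theta^*(c)),\qquad\nabla^2\psi(c)=J^\top(\nabla^2F_c)^{-1}J.$$
Here $J=\nabla h\in\mathbb R^{d\times r}$, and both matrices on the right are evaluated at $\theta^*(c)$. So $\nabla^2\psi$ is Lipschitz on $\mathcal C$, with eigenvalues in $[s^2/L,\zeta^2/\lambda]$.

The excess risk of type $z$ at the optimum of type $x$ is the Bregman divergence
$$B(z,x):=F_z(\theta^*(x))-\min F_z=\psi(z)-\psi(x)-\nabla\psi(x)\cdot(z-x).$$
It is comparable to $\|z-x\|^2$, and it satisfies the three-point identity
$$B(z,x)-B(z,x')=B(x',x)+(\nabla\psi(x')-\nabla\psi(x))\cdot(z-x').\tag{8}$$

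A *chain* on a grid $0=b_0<\dots<b_n\le D^*$ is a sequence with $x_0=c_0$, $x_j\in R_{b_j}$, and
$$B(z,x_{j+1})\le B(z,x_j)\quad\text{for all }z\in R_{b_{j+1}}.\tag{9}$$
Since the regions are nested, a chain restricts to a chain on any subgrid containing $0$. Below, $C$ denotes constants that depend only on the problem.

### A.2 Lemmas

**Lemma 1 (One round).** *In every round, and for every $z\in\mathcal C$:*

*(a) $Q_t\ge\operatorname{res}(\theta^t)^2+s^2\operatorname{dist}(\hat c(\theta^t),H_t)^2$;*

*(b) $\|\nabla F_z(\theta^t)\|\le\sqrt{Q_t}+\zeta\min\{1,\|z-\hat c(\theta^t)\|\}$;*

*(c) $F_z(\theta^{t+1})\le F_z(\theta^t)-\frac{\eta\rho}4Q_t+\frac{\eta\zeta^2}2$.*

*Proof.* Let $m=\nabla F_x(\theta^t)$, with $x\in H_t$, be the point of minimum norm in $\operatorname{conv}\{g_i\}$. Then $m\cdot y\ge\|m\|^2$ for every $y$ in this hull, so $m\in K$. By (2), $m\cdot Py_j\ge\|m\|^2$, and hence $Q_t\ge\|m\|^2$. Now (3) gives (a).

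For (b), compare $\nabla F_z(\theta^t)$ with $m$ and with $\nabla F_{\hat c(\theta^t)}(\theta^t)$. Both have norm at most $\sqrt{Q_t}$.

For (c), we have $\|\nabla F_z(\theta^t)-y_j\|\le\zeta$. By (2),
$$\nabla F_z(\theta^t)\cdot Py_j\ge\|Py_j\|^2-\zeta\|Py_j\|\ge\tfrac12\|Py_j\|^2-\tfrac12\zeta^2.$$
So the risk changes by at most $-\frac\eta2Q_t+\frac{\eta\zeta^2}2+\frac{\eta\rho}4Q_t$. Since $\rho\le1$, (c) follows. ∎

**Lemma 2 (Continuity of the regions).** *Let*
$$\chi(w)=\sup\big\{\operatorname{dist}(x,R_b):x\in\mathcal C,\ b\le\min\{D(x)+w,D^*\}\big\}.$$
*Then $\chi(w)\to0$ as $w\to0$.*

*Proof.* Let $x\in\mathcal C$ have $D(x)<D^*$, and let $x'$ lie in the open segment from $x$ to $c^*$. We show that $D(x')>D(x)$. Since $\nu$ is diffuse, some unit vector $u$ attains $D(x')$. If $u\cdot(c^*-x')\ge0$, the corresponding halfspace contains $c^*$, so $D(x')\ge D^*$. Otherwise $u\cdot x>u\cdot x'$, and
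$$D(x')\ge D(x)+\nu\{c:u\cdot x'<u\cdot c<u\cdot x\}.$$
The open slab meets the support of $\nu$, so its mass is positive.

If the lemma failed, there would be $x_k\to x$ and $b_k\le D^*$ with $\limsup b_k\le D(x)$ and $\operatorname{dist}(x_k,R_{b_k})>\varepsilon$. Choose $x'\in\mathcal C$ within $\varepsilon/2$ of $x$, with $D(x')>D(x)$ or $D(x')=D^*$. Then $x'\in R_{b_k}$ for large $k$, a contradiction. ∎

**Lemma 3 (Chains).** *Every grid carries a chain, and every chain satisfies*
$$\|x_{j+1}-x_j\|\le C\chi(b_{j+1}-b_j).\tag{10}$$
*Two chains on the same grid of mesh at most $w$ satisfy $\max_j\|x_j-y_j\|\le\kappa(w)$, where $\kappa(w)\to0$ as $w\to0$.*

*Proof.* To construct a chain, let $x_{j+1}$ minimize $B(\cdot,x_j)$ over $R_{b_{j+1}}$. The optimality condition and (8) give (9). For (10), apply (9) to the point $z$ of $R_{b_{j+1}}$ nearest to $x_j$. This gives $\|x_{j+1}-z\|\le C\|x_j-z\|$.

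Fix $0<b<D^*$. By continuity of $D$, the region $R_b$ contains a ball $\mathbb B(c^*,\varrho)$ with $\varrho>0$. If $b_{j+1}\le b$, the affine function $z\mapsto B(z,x_j)-B(z,x_{j+1})$ is nonnegative on this ball. By (8),
$$\varrho\,\|\nabla\psi(x_{j+1})-\nabla\psi(x_j)\|\le B(c^*,x_j)-B(c^*,x_{j+1}).$$
Summing over $j$ bounds the length of any chain up to level $b$ by a constant depending on $b$.

Now compare two chains. Put
$$v_j=x_j-y_j,\qquad p_j=\nabla\psi(x_j)-\nabla\psi(y_j),\qquad\delta_j=\|x_{j+1}-x_j\|+\|y_{j+1}-y_j\|.$$
The quantity $\Phi_j=p_j\cdot v_j$ is comparable to $\|v_j\|^2$. Apply (8) and (9) to the first chain with $z=y_{j+1}$, and to the second with $z=x_{j+1}$. Adding the results gives
$$(p_{j+1}-p_j)\cdot v_{j+1}\le C\delta_j^2.$$
Since $\nabla^2\psi$ is symmetric and Lipschitz, and $\|v_j\|\le1$,
$$\begin{aligned}p_j\cdot(x_{j+1}-x_j)&=v_j\cdot\nabla^2\psi(x_j)(x_{j+1}-x_j)+O(\delta_j\Phi_j)\\&=v_j\cdot\big(\nabla\psi(x_{j+1})-\nabla\psi(x_j)\big)+O(\delta_j\Phi_j+\delta_j^2).\end{aligned}$$
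The same holds for the increment of $y$. Subtracting, and replacing $v_j$ by $v_{j+1}$ at a cost of $O(\delta_j^2)$, we get
$$p_j\cdot(v_{j+1}-v_j)=(p_{j+1}-p_j)\cdot v_{j+1}+O(\delta_j\Phi_j+\delta_j^2).$$
Therefore
$$\Phi_{j+1}-\Phi_j=(p_{j+1}-p_j)\cdot v_{j+1}+p_j\cdot(v_{j+1}-v_j)\le C\delta_j\Phi_j+C\delta_j^2.$$

We have $\Phi_0=0$. The discrete Gronwall inequality, the length bound and (10) give $\Phi_j\le C_b\,\chi(w)$ whenever $b_j\le b$. When $b_j>b$, we have $\|v_j\|\le\operatorname{diam}R_b$. This diameter tends to zero as $b\uparrow D^*$, because the median is unique. Letting $w\to0$ and then $b\uparrow D^*$ finishes the proof. ∎

### A.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $a=a_T-\bar\omega$. Then $D(c^*)\ge a+\bar\omega$ and $q(a)\ge1/T$. By (6), the inclusion $\mathbb B(c^*,\rho)\subset H_t$ fails with probability at most $\Gamma q(a)$. This bound is trivial if $a\le0$. Using (5) when the inclusion holds and Lemma 1(c) when it fails,
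$$\mathbb EF_{c^*}(\theta^{t+1})\le\mathbb EF_{c^*}(\theta^t)-\tfrac{\eta\rho}4\mathbb EQ_t+\tfrac{\eta\zeta^2}2\Gamma q(a).$$
Summing over $t<T$ and substituting $\eta=\rho/(2L)$,
$$\mathbb EQ_\tau\le\frac{8L\Delta}{\rho^2T}+\frac{2\zeta^2\Gamma}\rho\,q(a)\le\rho^2Wq(a).\tag{11}$$
The first claim follows from Lemma 1(a) and $q(a)\le e^{-Ma}$.

For the second claim, suppose that $\hat c=\hat c(\theta^t)$ has $D(\hat c)<a-\bar\omega-x$. Then $a-x>0$, and for some unit vector $u$ the set $\{c:u\cdot(c-\hat c)>-2\rho\}$ has mass at most $a-x$. Conditionally on the past, the participants miss this set with probability at least $q(a-x)\ge e^{Mx}q(a)$. When they do, $\operatorname{dist}(\hat c,H_t)\ge2\rho$, so $Q_t\ge4s^2\rho^2$ by Lemma 1(a). Hence
$$\mathbb EQ_\tau\ge4s^2\rho^2e^{Mx}q(a)\,\Pr\big[D(\hat c(\theta^\tau))<a-\bar\omega-x\big].$$
Compare this with (11) and cancel $q(a)>0$. ∎

*Proof of Corollary 1.* Here $a_T=D^*$, $\bar\omega\to0$ and $W=e^{o(M)}$. By Theorem 2, $\mathbb EQ_\tau\to0$, and $D(\hat c(\theta^\tau))\to D^*$ in probability. The compact sets $R_a$ decrease to $R^*$ as $a\uparrow D^*$, so $\operatorname{dist}(\hat c(\theta^\tau),R^*)\to0$ in probability. Lemma 1(b) gives the first limit, and (3) with $z=\bar c$ gives the second.

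Integrating the tail bound in Theorem 2 shows that the expected depth deficit is at most $2\bar\omega+(1+\log^+(W/s^2))/M$. For a bounded density and $\rho=1/M$, we have $\bar\omega=O(1/M)$ and $W=O(M^{r+4})$. ∎

### A.4 Proof of Theorem 3

*Part (a).* A map has the stated properties exactly when its restriction to every grid is a chain. For one grid, the maps with this property form a nonempty closed subset of the compact product space $\mathcal C^{[0,D^*]}$. These subsets have the finite intersection property, since chains restrict to subgrids. Hence $\gamma$ exists. It is unique by Lemma 3, and continuous by (10).

Taking $z=\gamma(a')$ in the monotonicity property shows that $\gamma$ is constant on $[a',D(\gamma(a'))]$. In particular, $\gamma=c_0$ on $[0,D(c_0)]$. Suppose that $a>D(c_0)$ and $D(\gamma(a))>a$. By continuity, some $a'<a$ has $D(\gamma(a'))=a$. Then $\gamma(a)=\gamma(a')$, a contradiction.

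*Parts (b) and (c).* By passing to subsequences, it suffices to consider horizons $T=T_M$ for which $\alpha_T$ converges to some $\alpha\in[0,1]$. We write "w.h.p." for "with probability tending to one", and $o(1)$ for terms that vanish in probability. Strong convexity and smoothness give
$$F_z(\theta')\le F_z(\theta)\quad\Longrightarrow\quad\|\theta'-\theta^*(z)\|\le\sqrt{L/\lambda}\,\|\theta-\theta^*(z)\|.\tag{12}$$
Also, $\|\theta-\theta^*(\hat c(\theta))\|\le\operatorname{res}(\theta)/\lambda$ whenever $\hat c(\theta)\in\mathcal C$.

*Case $\alpha\ge D^*$, with any $\theta^0$.* Let $V_t=F_{c^*}(\theta^t)-\min F_{c^*}$. Lemma 1(b) and strong convexity give $Q_t\ge\lambda V_t-\zeta^2$. By Lemma 1(c),
$$V_{t+1}\le(1-\eta\rho\lambda/4)V_t+3\eta\zeta^2/4.$$
Hence $V_t\le\max\{\Delta,3\zeta^2/(\lambda\rho)\}=e^{o(M)}$ for all $t$, on every run.

Fix $0<b<D^*$ and let $T'=\lceil(1-b)^{-M}\rceil$, which is at most $T$ for large $M$. Apply Theorems 1 and 2 to the last $T'$ rounds, conditionally on the earlier ones. The bound on $V_t$ keeps $W=e^{o(M)}$. Thus w.h.p. $F_{c^*}$ does not increase in these rounds, and one of their iterates lies within $o(1)$ of $\theta^*(R_b)$. By (12),
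$$\|\theta^T-\theta^*(c^*)\|\le C\operatorname{diam}R_b+o(1).$$
Letting $b\uparrow D^*$ proves (c). It also proves (b) in this case, since $\gamma(D^*)=c^*$.

*Case $\alpha<D^*$, with $\theta^0=\theta^*(c_0)$.* Choose a grid $0=b_0<\dots<b_{n+1}<D^*$ of mesh at most $w$, with $\alpha<b_{n+1}$, and with $b_n<\alpha$ unless $n=0$. For $j\le n$, let $T_j=\lceil(1-b_j)^{-M}\rceil$, and draw $t_j$ uniformly from $\{0,\dots,T_j-1\}$, independently of the run. Then w.h.p. $0=t_0\le\dots\le t_n\le T$.

Put $x_j=\hat c(\theta^{t_j})$, so that $x_0=c_0$. By Theorem 2 with horizon $T_j$, w.h.p. $x_j\in\mathcal C$, and
$$D(x_j)\ge b_j-o(1),\qquad\theta^{t_j}=\theta^*(x_j)+o(1).$$
For $j<n$ and each fixed $z$ with $D(z)>b_{j+1}$, Theorem 1 with horizon $T_{j+1}$ gives
$$B(z,x_{j+1})\le B(z,x_j)+o(1).$$
By Lemma 2, countably many such $z$ are dense in $R_{b_{j+1}}$. Hence every limit in distribution of the tight sequence $(x_0,\dots,x_n)$ is almost surely a chain. Lemma 3 now gives
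$$\|x_n-\gamma(b_n)\|\le\kappa(w)+o(1).$$

Finally, $z=\gamma(b_{n+1})$ has depth greater than $\alpha$. By Theorem 1 with horizon $T$, w.h.p. $F_z(\theta^T)\le F_z(\theta^{t_n})$. Then (10) and (12) yield
$$\|\theta^T-\theta^*(\gamma(\alpha))\|\le C\big(\kappa(w)+\chi(w)\big)+o(1).$$
Since $a_T\to\alpha$ and $\gamma$ is continuous, letting $w\to0$ proves (b). ∎
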